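\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}}
\newcommand{\paradot}[1]{\paragraph{#1.}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cbar}{\,|\,}

\begin{document}

\title{\bf A Short Proof that Bayesian Agents\\ are Self-Optimising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the self-optimising theorem of Veness, Ng, Hutter, Uther and Silver.
The theorem concerns a Bayesian agent whose model class is a countable set of stationary, ergodic $n$-Markov environments.
It says that in each of these environments the agent's expected average reward approaches the optimum as its lifespan grows.
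The original proof rests on a cited learning theorem for ergodic Markov decision processes.
We replace that theorem by an extremal argument borrowed from repeated games: once the expected squared norm of the posterior has been nearly maximised, no policy can move the posterior much further.
The proof needs no parameter estimation, concentration inequality or limit theory of Markov chains.
It also covers every countable class of environments in which a fixed initial stretch of play costs only sublinear reward.
\end{abstract}

{\small\tableofcontents}
\bigskip

\begin{keywords}
Reinforcement Learning (RL);
Bayesian Mixtures;
Self-Optimising Policies;
Markov Decision Process (MDP);
AIXI.
\end{keywords}

\section{Introduction}

A Bayesian reinforcement learning agent handles an unknown environment by planning against a weighted mixture of candidate environments.
AIXI \cite{Hutter05} is the best known agent of this kind, and Veness et al.\ \cite{Veness11} have built a practical approximation to it.
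This paper revisits their main theoretical result.

\paradot{The Self-Optimising Theorem}
By construction, a Bayesian agent is optimal on average over its prior.
Theorem~3 of \cite{Veness11} says more when the candidates form a countable set of stationary, ergodic $n$-Markov environments.
In \emph{each} of them, the agent asymptotically earns as much per cycle as an agent that knows the environment.

\paradot{The Existing Proof}
The proof in \cite{Veness11} rewrites each environment as a finite ergodic MDP and then cites two results.
The first says that ergodic MDPs admit self-optimising policies \cite[Thm.~5.38]{Hutter05}.
The second transfers this property to the Bayesian agent \cite[Thm.~5.29]{Hutter05}.
The transfer is easy, and the difficulty lies in the first result.
There the agent explores at random, estimates the transition matrix, and then acts optimally for the estimate \cite{Hutter02,LeggHutter04}.
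One has to bound both the estimation error and its effect on the long-run value.

\paradot{A Direct Approach}
We neither design nor analyse an exploration scheme.
The expected squared norm of the posterior is at most $1$, so some finite stretch of initial play comes close to its supremum.
After that stretch the posterior is almost constant, whatever the agent does and however long it lives.
This makes the Bayes-optimal continuation almost optimal in each environment that carries appreciable prior weight.
Ergodicity is needed only to show that the initial stretch does no lasting harm.

Nothing is assumed beyond backward induction and elementary probability.
The extremal choice is an old device from repeated games with incomplete information \cite{AumannMaschler95,MertensZamir80}.
Our contribution is to show that it can replace the entire learning theorem for MDPs in this proof.

\paradot{Paper Organisation}
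Sections~\ref{sec:setting} and~\ref{sec:bayes} set up environments, values and mixtures.
Section~\ref{sec:learning} proves a lemma about learning, and Section~\ref{sec:recovery} a lemma about recovery.
The theorem is stated and deduced in Section~\ref{sec:together}.
Section~\ref{sec:discussion} compares the argument with earlier ones and records what it does not give.

\section{The Agent Setting}\label{sec:setting}

We work in the setting of \cite{Veness11}, with slightly abbreviated notation.

\paradot{Notation}
The action space $\cA$ and the percept space $\cX$ are finite.
In cycle $t$ the agent picks $a_t\in\cA$ and receives $x_t\in\cX$, which includes a reward $r_t$.
We take rewards to lie in $[0,1]$.
This loses nothing, since an increasing affine change of the rewards preserves optimal actions and multiplies the value differences below by a constant.
A \emph{history} is a string in $(\cA\times\cX)^*$.
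The history after $t$ cycles is $h_t:=a_1x_1\ldots a_tx_t$, and $\epsilon$ is the empty history.

\begin{defn}
An environment $\rho$ assigns to each history $h$ the probability $\rho(h)\geq0$ of its percepts given its actions, subject to $\rho(\epsilon)=1$ and $\sum_{x}\rho(hax)=\rho(h)$ for all $h$ and $a$.
A history $h$ is possible in $\rho$ if $\rho(h)>0$, in which case $\rho(x\cbar ha):=\rho(hax)/\rho(h)$.
\end{defn}

\paradot{Policies, Values and Regret}
A policy $\pi$ assigns an action to every history.
When $\pi$ is run in $\rho$, a history $h$ has probability $\rho(h)$ if its actions are those chosen by $\pi$, and probability $0$ otherwise.
The corresponding expectation is written $\E_\rho^\pi$.

For a possible history $h$, let $v_\rho^m(\pi,h)$ be the expected sum of the next $m$ rewards when $\pi$ is followed from $h$.
The optimal values are given by $V_\rho^0:=0$ and
\begin{equation}\label{eq:expectimax}
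\begin{aligned}
V_\rho^m(ha)&:=\sum_{x}\rho(x\cbar ha)\left[r+V_\rho^{m-1}(hax)\right],\\
V_\rho^m(h)&:=\max_a V_\rho^m(ha),
\end{aligned}
\end{equation}
where $r$ is the reward in $x$ and the sum omits percepts of probability zero.
By backward induction, $V_\rho^m(h)=\max_\pi v_\rho^m(\pi,h)$.
The maximum is attained by any policy that always picks a maximising action for the horizon that remains.

\begin{defn}
The average regret of $\pi$ in $\rho$ over a lifespan of $b\geq1$ cycles is
\[
\Delta_\rho^b(\pi):=\frac1b\left[V_\rho^b(\epsilon)-v_\rho^b(\pi,\epsilon)\right]\in[0,1].
\]
Policies $\pi_1,\pi_2,\ldots$ are self-optimising with respect to a class $\cM$ of environments if $\Delta_\rho^b(\pi_b)\to0$ as $b\to\infty$ for every $\rho\in\cM$.
\end{defn}

\section{Bayesian Agents}\label{sec:bayes}

Fix a countable class $\cM$ of environments and prior weights $w_0^\rho>0$ with $\sum_{\rho\in\cM}w_0^\rho=1$.

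\begin{defn}\label{def:bayes}
The mixture environment model is $\xi:=\sum_{\rho\in\cM}w_0^\rho\rho$.
At histories possible in $\xi$, the posterior weights and the Bayes-optimal policy for lifespan $b$ are
\[
w_t^\rho:=\frac{w_0^\rho\,\rho(h_t)}{\xi(h_t)},
\qquad
\pi_b^\xi(h_{t-1}):=\arg\max_{a\in\cA}V_\xi^{b-t+1}(h_{t-1}a)\quad(1\leq t\leq b).
\]
Ties, and actions at all other histories, are settled arbitrarily.
\end{defn}

\paradot{Two Consequences of the Definition}
For every policy $\pi$, every $t$ and every function $f$ of $h_t$,
\begin{equation}\label{eq:change}
\E_\xi^\pi\left[w_t^\rho f\right]=w_0^\rho\,\E_\rho^\pi[f].
\end{equation}
Indeed, both sides equal the sum of $w_0^\rho\rho(h)f(h)$ over the $t$-cycle histories $h$ that are possible in $\xi$ and consistent with $\pi$.

Next, $\sum_\rho w_0^\rho v_\rho^b(\pi,\epsilon)=v_\xi^b(\pi,\epsilon)$, and this quantity is maximised by $\pi_b^\xi$.
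Since regrets are non-negative, every $\mu\in\cM$ and every policy $\pi$ satisfy
\begin{equation}\label{eq:compare}
w_0^\mu\Delta_\mu^b(\pi_b^\xi)
\;\leq\;\sum_{\rho\in\cM}w_0^\rho\Delta_\rho^b(\pi_b^\xi)
\;\leq\;\sum_{\rho\in\cM}w_0^\rho\Delta_\rho^b(\pi).
\end{equation}
This observation is due to Hutter \cite[Lemma~1]{Hutter02}.
It leaves us to find a policy that makes the right-hand side small.

\section{Learning by Exhausting Information}\label{sec:learning}

No Markov or ergodicity assumption is made in this section.

\begin{defn}
An opening $\sigma$ of length $T$ assigns an action to each history of fewer than $T$ cycles.
We write $\pi\supseteq\sigma$ if the policy $\pi$ agrees with $\sigma$ on these histories.
For $b\geq T$, the policy $\sigma_b$ follows $\sigma$ for $T$ cycles and $\pi_b^\xi$ afterwards.
\end{defn}

After a suitable opening, knowing the environment would be of little further use.

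\begin{lem}\label{lem:learning}
For every $\delta>0$ there is an opening $\sigma$, of some length $T\geq1$, such that for all $b\geq T$ and all $\rho\in\cM$,
\[
w_0^\rho\Delta_\rho^b(\sigma_b)\;\leq\;w_0^\rho\min_{\pi\supseteq\sigma}\Delta_\rho^b(\pi)+2\delta.
\]
\end{lem}

\begin{proof}
For a policy $\pi$ and $t\geq1$, let
\[
\Phi(\pi,t):=\sum_{\rho\in\cM}\E_\xi^\pi\left[(w_t^\rho)^2\right].
\]
The posterior weights sum to $1$, so $\Phi\leq1$.
Choose a pair $(\pi',T)$ at which $\Phi$ is within $\delta^2$ of its supremum over all pairs, and let $\sigma$ be the opening formed by the first $T$ cycles of $\pi'$.

Let $\pi\supseteq\sigma$ and $b\geq T$, so that $\Phi(\pi,T)=\Phi(\pi',T)$.
Equation~(\ref{eq:change}) with $f=w_T^\rho$, used once with $t=b$ and once with $t=T$, gives $\E_\xi^\pi[w_b^\rho w_T^\rho]=\E_\xi^\pi[(w_T^\rho)^2]$.
Expanding the square therefore yields
\[
\sum_{\rho\in\cM}\E_\xi^\pi\left[(w_b^\rho-w_T^\rho)^2\right]=\Phi(\pi,b)-\Phi(\pi,T)\leq\delta^2.
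\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:frozen}
\E_\xi^\pi\left|w_b^\rho-w_T^\rho\right|\leq\delta
\qquad\text{for all $\pi\supseteq\sigma$, $b\geq T$ and $\rho\in\cM$.}
\end{equation}

Now put $R:=(r_1+\dots+r_b)/b\in[0,1]$.
For every $\pi\supseteq\sigma$,
\begin{align*}
w_0^\rho\,\E_\rho^\pi[R]
&=\E_\xi^\pi\left[w_b^\rho R\right] &&\text{[Equation (\ref{eq:change})]}\\
&\leq\E_\xi^\pi\left[w_T^\rho R\right]+\delta &&\text{[Equation (\ref{eq:frozen}) for $\pi$]}\\
&\leq\E_\xi^{\sigma_b}\left[w_T^\rho R\right]+\delta &&\text{[optimality of $\pi_b^\xi$]}\\
&\leq\E_\xi^{\sigma_b}\left[w_b^\rho R\right]+2\delta &&\text{[Equation (\ref{eq:frozen}) for $\sigma_b$]}\\
&=w_0^\rho\,\E_\rho^{\sigma_b}[R]+2\delta. &&\text{[Equation (\ref{eq:change})]}
\end{align*}
To justify the third line, condition on $h_T$.
Its distribution is the same under $\pi$ and $\sigma_b$.
It determines the first $T$ rewards and the non-negative factor $w_T^\rho$.
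From $h_T$, the policy $\sigma_b$ collects $V_\xi^{b-T}(h_T)$ in $\xi$-expectation, and $\pi$ collects at most that.

Since $\Delta_\rho^b(\pi)=V_\rho^b(\epsilon)/b-\E_\rho^\pi[R]$, the lemma follows.
\end{proof}

The important feature of Lemma~\ref{lem:learning} is that the opening does not depend on $b$.
Its length therefore never has to be estimated.

\section{Recovery in Ergodic Environments}\label{sec:recovery}

We now bound the cost of being committed to an opening.

\begin{defn}
An environment $\rho$ is forgiving if, for every opening $\sigma$,
\[
\min_{\pi\supseteq\sigma}\Delta_\rho^b(\pi)\to0\qquad\text{as $b\to\infty$.}
\]
\end{defn}

\begin{defn}\label{def:ergodic}
Given an environment $\rho$ and $n\in\mathbb{N}$, let $S\subseteq(\cA\times\cX)^n$ be the finite set of blocks of $n$ consecutive cycles that occur in histories possible in $\rho$.
We call $\rho$ stationary $n$-Markov if $\rho(\cdot\cbar hsa)=\rho(\cdot\cbar h'sa)$ whenever $s\in S$, $a\in\cA$, and the histories $hs$ and $h's$ are possible.
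We call it ergodic if there is a policy under which, with probability $1$, every $s\in S$ occurs infinitely often.
\end{defn}

These are the stationarity and ergodicity conditions of \cite{Veness11}.
Their notion of $n$-Markov also rules out dependence on the first action of $s$, a restriction that we do not need.

\begin{lem}\label{lem:recovery}
Every stationary, ergodic $n$-Markov environment $\rho$ is forgiving.
\end{lem}

\begin{proof}
By stationarity and induction on $m$ in Equation~(\ref{eq:expectimax}), all possible histories $h$ that end in a given $s\in S$ have the same value $V_\rho^m(h)$.
Call it $U_m(s)$.

Fix $s,s'\in S$.
With positive probability, the policy in Definition~\ref{def:ergodic} generates some particular history $h$ that ends in $s$.
Continue this policy from $h$, and let $\tau$ be the number of further cycles until the history ends in $s'$.
By ergodicity, $\tau$ is finite with probability $1$.
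If $\tau<m$, switch at that moment to optimal play for $m-\tau$ cycles.
This earns $U_{m-\tau}(s')\geq U_m(s')-\tau$ in expectation, because each reward is at most $1$.
If $\tau\geq m$, the first $m$ cycles after $h$ earn at least $0\geq U_m(s')-m$.
Hence
\[
U_m(s)\;\geq\;U_m(s')-\E[\min(\tau,m)].
\]
By bounded convergence, $\E[\min(\tau,m)]/m\to0$.
As $S$ is finite, it follows that $\max_S U_m-\min_S U_m=o(m)$.

Now let $\sigma$ be an opening of length $T$.
Prolonging $\sigma$ only shrinks the set of policies $\pi\supseteq\sigma$, so we may assume $T\geq n$.
Over $b\geq T$ cycles, no policy has value above $T+\max_S U_{b-T}$.
Following $\sigma$ and then playing optimally has value at least $\min_S U_{b-T}$.
The difference is $o(b)$.
\end{proof}

\section{Putting the Pieces Together}\label{sec:together}

We can now prove Theorem~3 of \cite{Veness11}, which is the last sentence of the following statement.

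\begin{thm}\label{thm:main}
Let $\xi$ be a mixture environment model over a countable class $\cM$ of forgiving environments.
Then the Bayes-optimal policies $\pi_1^\xi,\pi_2^\xi,\ldots$ of Definition~\ref{def:bayes} are self-optimising with respect to $\cM$.
In particular, this holds for every countable class of stationary, ergodic $n$-Markov environments.
\end{thm}

\begin{proof}
Fix $\mu\in\cM$ and $\eta>0$.
Choose a finite, non-empty $F\subseteq\cM$ with $\sum_{\rho\notin F}w_0^\rho\leq\eta$.
Let $\sigma$ and $T$ be given by Lemma~\ref{lem:learning} with $\delta:=\eta/|F|$.
For all $b\geq T$,
\begin{align*}
w_0^\mu\Delta_\mu^b(\pi_b^\xi)
&\leq\eta+\sum_{\rho\in F}w_0^\rho\Delta_\rho^b(\sigma_b) &&\text{[Equation (\ref{eq:compare}) and $\Delta_\rho^b\leq1$]}\\
&\leq3\eta+\sum_{\rho\in F}w_0^\rho\min_{\pi\supseteq\sigma}\Delta_\rho^b(\pi). &&\text{[Lemma \ref{lem:learning}]}
\end{align*}
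The last sum has finitely many terms, and each tends to $0$ because $\rho$ is forgiving.
Thus $\limsup_{b\to\infty}\Delta_\mu^b(\pi_b^\xi)\leq3\eta/w_0^\mu$, and $\eta$ was arbitrary.
The final claim follows from Lemma~\ref{lem:recovery}.
\end{proof}

\paradot{Scope of the Result}
Theorem~\ref{thm:main} allows any positive prior and any rule for breaking ties.
The order $n$ may vary without bound over $\cM$, since Lemma~\ref{lem:recovery} treats one environment at a time.
Forgiving environments need not be Markov of any order.
For example, suppose that the observations form an arbitrary process unaffected by the actions, and that each reward is a function of the current action and observation.
Then an opening of length $T$ costs at most $T$ in total reward.

\section{Discussion}\label{sec:discussion}

\paradot{Related Work}
The closest earlier proof is that of Veness et al.\ \cite{Veness11}, together with the results of Hutter \cite{Hutter02,Hutter05} and Legg and Hutter \cite{LeggHutter04} on which it relies.
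From Hutter's transfer argument we keep Equation~(\ref{eq:compare}) and the truncation of the prior to a finite set.
Lemmas~\ref{lem:learning} and~\ref{lem:recovery} replace both the reduction to MDPs and the learning theorem for them.

Other learning results could supply the comparison policy in Equation~(\ref{eq:compare}).
Jaksch, Ortner and Auer \cite{Jaksch10} bound regret in communicating MDPs using confidence sets and optimistic planning.
Ryabko and Hutter \cite{Ryabko08} handle countable classes of value-stable environments.
Their agent alternates exploration and exploitation under likelihood ratio tests, and the application to MDPs needs deviation bounds for reward sums.
Leike et al.\ \cite{Leike16} show that Thompson sampling is asymptotically optimal in mean for discounted values, and convert this into sublinear regret under assumptions on recoverability and on the discount function.
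Each of these works analyses a specific learner, and obtains a rate or a single policy for all lifespans.
Theorem~\ref{thm:main} requires neither, which is why a much shorter argument is enough.

The ideas in our two lemmas have earlier sources.
In repeated games with incomplete information, a player may first exhaust the available information by nearly maximising the quadratic variation of the posterior martingale.
This method goes back to Stearns, Aumann and Maschler \cite{AumannMaschler95}; see also Mertens and Zamir \cite{MertensZamir80}.
The choice of $\sigma$ in Lemma~\ref{lem:learning} is a one-player version of it.
In reinforcement learning, Lattimore's BayesExp \cite[Ch.~5]{Lattimore13}, which builds on the knowledge-seeking agent of \cite{Orseau13}, uses the principle that Bayes-optimal play is nearly optimal when no policy can gain much information.
That agent explores in repeated bursts, whereas we explore once and control all horizons together.
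The proof of Lemma~\ref{lem:recovery} is the familiar argument of travelling to a better state and playing optimally from there, as used in \cite{Jaksch10,Ryabko08}.
Our notion of a forgiving environment is an analogue, for expected finite-horizon values, of recoverability in \cite{Ryabko08}.

\paradot{Limitations}
The argument has two limitations, both shared with the theorem in \cite{Veness11}.
First, it gives no rate of convergence, since the length of the opening is not controlled.
Second, it needs the true environment to have positive prior weight.
It therefore does not cover the continuous parameter mixtures in the practical agent of \cite{Veness11}.
For discounted problems of bandit type, Fudenberg and He \cite{Fudenberg26} obtain vanishing regret under priors comparable to products of Dirichlet distributions, and show that full support alone is not sufficient.

\section{Conclusion}

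The self-optimising theorem follows from two facts.
In any countable class, a finite opening extracts nearly all of the information that can ever be obtained.
In a stationary, ergodic $n$-Markov environment, a finite opening costs nothing in the long run.
Each fact has a short direct proof, and the Markov structure enters only the second.

\addcontentsline{toc}{section}{\refname}
\end{document}
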